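\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\DeclareMathOperator*{\osc}{osc}

\title{Why Does Quota Tracking Attain the Planning Bound?\\
A Short Proof from One Pathwise Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent\textbf{Problem definition:} \citet{lin2026review} model the
generation, AI review, and human approval of code as a Markovian many-server
network with rework, in which waiting tasks expire at positive rates. Their
main theorem concerns a policy called Quota Tracking. From any convergent
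sequence of scaled initial states, the policy steers every fluid limit to the
planned state, and it earns the value of a planning linear program when first
the scale $n$ and then the horizon $T$ tend to infinity. We look for a
simpler proof.
\textbf{Methodology/results:} We prove the theorem under its original
assumptions from one sample-path inequality: server occupancies stay in a box
around their targets that shrinks exponentially, down to the size of the
noise. The proof needs no tightness argument, no fluid complementarity
condition, and no analysis of the policy's pooled scheduling rule. It also
shows that expected scaled throughput is within $O(1/T+\delta_n+n^{-1/2})$ of
the planning value, where $\delta_n\to0$ is the policy's switching tolerance.
The two limits can therefore be taken in either order.
\textbf{Managerial implications:} In this model the guarantee comes from the
routing quotas and from two admission rules that act away from the target.
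Scheduling inside the tolerance band can follow any admissible rule without
affecting the bound.
\end{abstract}

\section{Introduction}

A team that uses coding agents must divide three resources among its tasks:
agent runs, AI reviews, and the attention of human maintainers. The resources
are linked, because a change rejected by a reviewer or a maintainer has to be
generated again. \citet{lin2026review} describe this workflow as a queueing
network and compute the best average flows by a linear program. They implement
the flows with Quota Tracking, a policy that reserves servers while the system
is far from the plan and pools them once it is close.

Their main result, Theorem~2 of that paper, says that the implementation
works from a cold start. Its proof follows the parts of the policy. A fluid
limit theorem comes first. One lemma bounds the throughput of all policies,
and a second derives a complementarity condition for the reservations. A third
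combines four differential inequalities, a weighted sum of shortfalls, and a
cascade of integral bounds to obtain convergence. A fourth treats pooled mode
by an interchange argument, and a subsequence argument joins the pieces.

We ask how much of this is needed, and make three contributions.
First, we reduce the scheduling part of the policy to two rules
(Lemma~\ref{lem:rules}). A class that holds too many servers at a node gets no
admission there. A class that holds too few, in a pool with room, gets an
admission whenever one of its tasks enters. Pooled mode needs no analysis,
because it operates only when occupancies are already near their targets.

Second, we show that these rules confine the occupancies of the finite system
to a shrinking box (Proposition~\ref{prop:box}). The proof checks the drift at
an upper face and at a lower face. With Doob's inequality and a scalar linear
equation for each queue, this gives the whole theorem
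(Theorem~\ref{thm:main}). As in the original, we assume exponential
primitives, positive obsolescence rates, and scaled initial states that
converge in mean. We assume neither overload nor a unique optimal plan.

Third, the same argument bounds the throughput error for every scale and
horizon. It therefore gives asymptotic optimality when the long-run average is
taken before the scale grows (Corollary~\ref{cor:longrun}), an order of limits
that Lin and Zhang leave open. We do not claim exact optimality at a fixed
scale.

\subsection{Literature Review}

We draw on three lines of research.

\paragraph{Capacity in AI workflows.}
The model, the planning program, the policy, and the theorem are due to
\citet{lin2026review}. We also keep two of their arguments: adding the queue
and service balances to show that queues converge, and using maintainer effort
to bound the throughput of an arbitrary policy. Both are proved again below.
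\citet{lin2026inference} track the occupancy targets of a linear program in a
model of language-model inference, and \citet{zhou2026diagnosis} study recovery
with scarce experts over a finite horizon.

\paragraph{Fluid control and the order of limits.}
Lyapunov functions formed as maxima of linear functions are a standard tool for
fluid networks \citep{dai1996stability}. For a single many-server pool with
abandonment, \citet{atar2010cmu} prove fluid-scale optimality of the
$c\mu/\theta$ rule, and \citet{atar2011ergodic} treat the ergodic cost.
\citet{darling2008differential} explain how martingale inequalities give
explicit error bounds for fluid approximations.

\paragraph{Boxes and self-correcting processes.}
Stable positive linear systems have weighted maximum Lyapunov functions and
invariant boxes; see \citet[Proposition~1 and Theorem~4]{rantzer2012positive},
and \citet{feyzmahdavian2016stability} for nonlinear monotone systems. Our
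weights are this classical construction. To handle noise we examine only the
last crossing of a thin strip next to a face of the box. This is a pathwise
form of the critical-interval device for self-correcting random processes,
used for example by \citet{bohman2015triangle}.

\paragraph{Positioning.}
We know of no earlier proof of the theorem other than the original. What we
add to the tools above is the reduction to two rules and the choice of a box
that extends further below the target than above it. That shape guarantees a
free server whenever the argument needs one.

Sections~\ref{sec:model} and~\ref{sec:plan} set out the model and the plan.
Section~\ref{sec:policy} describes the policy and states the results, and
Section~\ref{sec:conclusion} concludes. The Appendix gives all proofs in full.
They invoke no result of \citet{lin2026review}.

\section{Problem Formulation}
\label{sec:model}

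We restate the model of \citet{lin2026review} in vector notation.

\subsection{Workflow}

There are $I$ task classes and four nodes: generation $g$, AI review $r$,
direct approval $h_d$, and approval after screening $h_s$. A \emph{coordinate}
$c=(\ell,i)$ is a node together with a class. The coordinates form three
\emph{pools} $\mathcal P$: generation, review, and human approval, the last
containing both $h_d$ and $h_s$. Each pool has at most $2I$ coordinates.

A generated class-$i$ change is defective with probability $\alpha_i$. The
reviewer rejects a good change with probability $\beta_i^{(I)}$ and passes a
defective one with probability $\beta_i^{(II)}$. Put
\[
m_i=1-\alpha_i,\qquad
p_i=m_i(1-\beta_i^{(I)})+\alpha_i\beta_i^{(II)},\qquad
a_i=m_i(1-\beta_i^{(I)})/p_i .
\]
In the original notation, $p_i=p_{\mathrm{pass},i}$ and
$a_i=q_{\mathrm{acc},i}$. After generation the policy sends a task to $r$ or to
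$h_d$. A task finishing at $r$ moves to $h_s$ with probability $p_i$. A task
finishing at $h_d$ or $h_s$ is approved with probability $m_i$ or $a_i$,
respectively; it then leaves and earns $r_i>0$. In all other cases the task
returns to $g$.

\subsection{Stochastic Model and Control Problem}

In the $n$th system, pool $\mathcal P$ has $\lfloor nn_{\mathcal P}\rfloor$
servers, where $n_{\mathcal P}$ is $n_g$, $n_r$, or $n_h$. Let $Q_c$ and $X_c$
be the numbers of tasks waiting and in service at $c$, and set $q_c^n=Q_c/n$
and $x_c^n=X_c/n$. Paths are right-continuous. Given the history of the system,
the following \emph{events} occur at $c$, one at a time:
\begin{itemize}
\item external arrivals, with intensity $n\lambda_c$, where
$\lambda_{g,i}=\lambda_i$ and $\lambda_c=0$ at the other nodes;
\item service completions, with intensity $\mu_cX_c$ and the outcome
probabilities above, where $\mu_{h_d,i}=\mu_{h_s,i}=\mu_{h,i}$;
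\item departures of obsolete waiting tasks, with intensity $\theta_cQ_c$.
\end{itemize}
Let $A_c$, $U_c$, $S_c$, and $B_c$ count entries to $c$ (external or routed),
admissions to service, completions, and obsolete tasks in $(0,t]$. Then
\begin{equation}\label{eq:balance}
X_c(t)=X_c(0)+U_c(t)-S_c(t),\qquad
Q_c(t)=Q_c(0)+A_c(t)-U_c(t)-B_c(t).
\end{equation}

\begin{assumption}[Parameters]\label{ass:par}
All $\lambda_i$, $\mu_c$, $\theta_c$, and $n_{\mathcal P}$ are positive and
finite. For each class, $0<\alpha_i<1$, $\beta_i^{(I)}<1$, and $0<p_i<1$.
\end{assumption}

\begin{assumption}[Initial states]\label{ass:init}
The vectors $(q^n(0),x^n(0))$ converge in $L^1$ to a deterministic vector.
\end{assumption}

We write $W=\sup_n\E\sum_c(q_c^n(0)+x_c^n(0))<\infty$.
An \emph{admissible} policy is nonanticipative and nonpreemptive, respects the
pool capacities, and serves each queue in order of entry. It acts only at
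events and makes at most $L$ admissions per event, where $L\ge1$ does not
depend on $n$. If $C_i^n(T)$ counts class-$i$ approvals by time $T$, the
expected scaled throughput of a policy $\pi$ is
\begin{equation}\label{eq:reward}
R_\pi^n(T):=\frac1{nT}\,\E\sum_ir_iC_i^n(T)
=\frac1T\int_0^T\E\,\psi(x^n(t))\,dt,
\end{equation}
where $\psi(x)=\sum_ir_i\mu_{h,i}(m_ix_{h_d,i}+a_ix_{h_s,i})$. The control
problem is to maximize $\liminf_{T\to\infty}R_\pi^n(T)$.

A \emph{fluid limit} is a limit in distribution of $(q^n,x^n)$ along a
subsequence, in the Skorokhod space on $[0,\infty)$. The jumps are $O(1/n)$,
so every fluid limit has continuous paths.

\section{Steady-State Capacity Allocation}
\label{sec:plan}

\paragraph{Planning program.}
Approving class-$i$ changes at rate $f_i^D$ directly and at rate $f_i^S$ after
screening requires the occupancies $b_c(f)$ given by
\begin{equation}\label{eq:targets}
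\begin{aligned}
\mu_{g,i}b_{g,i}(f)&=\frac{f_i^D}{m_i}+\frac{f_i^S}{p_ia_i},\qquad&
\mu_{r,i}b_{r,i}(f)&=\frac{f_i^S}{p_ia_i},\\
\mu_{h,i}b_{h_d,i}(f)&=\frac{f_i^D}{m_i},&
\mu_{h,i}b_{h_s,i}(f)&=\frac{f_i^S}{a_i}.
\end{aligned}
\end{equation}
The planning value is
\begin{equation}\label{eq:lp}
R^*=\max_{f\ge0}\Big\{\sum_ir_i(f_i^D+f_i^S):\
\sum_{c\in\mathcal P}b_c(f)\le n_{\mathcal P}\ \ \forall\mathcal P,\quad
f_i^D+f_i^S\le\lambda_i\ \ \forall i\Big\}.
\end{equation}
Fix any optimal $f^*$, for instance the extreme point chosen by a tie-breaking
rule, and write $b=b(f^*)$. Note that $\psi(b)=R^*$. The planned review
fraction is $\phi_i=\mu_{r,i}b_{r,i}/(\mu_{g,i}b_{g,i})$, with $\phi_i=0$ if
$b_{g,i}=0$. The planned state is $\mathcal X^*=(q^*,b)$, where
$q_{g,i}^*=(\lambda_i-f_i^{D,*}-f_i^{S,*})/\theta_{g,i}$ and $q_c^*=0$ at the
other nodes.

\paragraph{Net inflow.}
Let $P$ be the planned routing matrix. It is block diagonal, and its class-$i$
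block, in the order $g,r,h_d,h_s$, is
\[
\begin{pmatrix}
0&\phi_i&1-\phi_i&0\\
1-p_i&0&0&p_i\\
1-m_i&0&0&0\\
1-a_i&0&0&0
\end{pmatrix}.
\]
At occupancy $x$, the entry rate of $c$ minus its completion rate is
\[
F_c(x)=\lambda_c+\sum_e\mu_ex_eP_{ec}-\mu_cx_c .
\]

\begin{lemma}[Balance and weights]\label{lem:weights}
Under Assumption~\ref{ass:par}, $F_c(b)=\theta_cq_c^*\ge0$ for every $c$.
Moreover, there are weights $v_c\ge2I$ and a number $\gamma>0$ such that
\begin{equation}\label{eq:weights}
\mu_cv_c-\sum_e\mu_ev_eP_{ec}\ge\gamma v_c\qquad\text{for every }c.
\end{equation}
\end{lemma}

In words, if all occupancies fall below target in the proportions $v$, then
every coordinate receives more work than it completes. The next lemma explains
why $R^*$ is the right benchmark. It is used only for
Corollary~\ref{cor:longrun}.

\begin{lemma}[Planning bound]\label{lem:upper}
Under Assumptions~\ref{ass:par} and~\ref{ass:init}, there is a constant $C_0$
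such that $R_\pi^n(T)\le(1+C_0/T)R^*$ for every admissible $\pi$, every $n$,
and every $T>0$.
\end{lemma}

\section{Quota Tracking}
\label{sec:policy}

\subsection{Policy}

We write $\pi^*$ for the following admissible policy of \citet{lin2026review}.

\paragraph{Route quotas.}
The $k$th class-$i$ generation completion goes to review exactly when fewer
than $\lfloor\phi_ik\rfloor$ earlier ones did. By induction on $k$,
\begin{equation}\label{eq:quota}
A_{r,i}=\lfloor\phi_iS_{g,i}\rfloor,\qquad
A_{h_d,i}=S_{g,i}-\lfloor\phi_iS_{g,i}\rfloor .
\end{equation}

\paragraph{Stabilization mode.}
The policy starts in this mode. Each coordinate has a reservation, obtained by
rounding $nb_c$ up or down within the pool capacities. Nothing is admitted to a
coordinate above its reservation. Open reserved slots are refilled: when an
entry or a completion at $c$ leaves $c$ with waiting work and an open slot, one
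task is admitted there, provided the pool has a free server. After each event,
each pool also makes at most one catch-up admission, directed to its largest
reservation shortfall.

\paragraph{Pooled mode.}
Fix $\delta_n\downarrow0$ with $n\delta_n\to\infty$. The policy enters pooled
mode when $\|x^n-b\|_\infty\le\delta_n$, and goes back to stabilization when
$\|x^n-b\|_\infty>2\delta_n$. In pooled mode a free server goes to the nonempty
coordinate, or to idleness, whose cumulative effort lags furthest behind the
plan. The details of that rule play no part below.

Apart from \eqref{eq:quota}, we use only the following facts about $\pi^*$.

\begin{lemma}[Two admission rules]\label{lem:rules}
Let $\epsilon_n=2\delta_n+(L+1)/n$. Under $\pi^*$, each $x_c^n$ has jumps of
size at most $\epsilon_n$. Let $x$ be the scaled occupancy just before an
event, and let $c$ belong to the pool $\mathcal P$.
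\begin{enumerate}
\item[\textup{(R1)}] If $x_c-b_c>\epsilon_n$, no task is admitted at $c$ at
this event.
\item[\textup{(R2)}] If $b_c-x_c>\epsilon_n$ and
$\sum_{e\in\mathcal P}(b_e-x_e)>\epsilon_n$, then an entry to $c$ at this event
is accompanied by an admission at $c$.
\end{enumerate}
\end{lemma}

\subsection{Performance Guarantee}

We measure the distance from the target by
\[
N(x)=\max_c\max\Big\{x_c-b_c,\ \frac{b_c-x_c}{v_c}\Big\}.
\]
Thus $N(x)\le\rho$ means that $x$ lies in the box
$b_c-v_c\rho\le x_c\le b_c+\rho$, and $N(x)$ is within constant factors of
$\|x-b\|_\infty$. The noise in entries and completions is
\[
\xi_c^A(t)=\frac{A_c(t)}n-\int_0^t\Big(\lambda_c+\sum_e\mu_ex_e^n(u)P_{ec}\Big)du,
\qquad
\xi_c^S(t)=\frac{S_c(t)}n-\int_0^t\mu_cx_c^n(u)\,du .
\]
With $\osc$ denoting supremum minus infimum, put
\[
\eta^n[t_0,t_1]=\epsilon_n+\max_c\Big(\osc_{[t_0,t_1]}\xi_c^A
+\osc_{[t_0,t_1]}\xi_c^S\Big).
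\]

\begin{proposition}[Shrinking box]\label{prop:box}
Let Assumption~\ref{ass:par} hold, and put $\bar\mu=\max_c\mu_c$ and
$K=5\bar\mu/\gamma$. Under $\pi^*$, almost surely, for every $n$ and all
$0\le t_0\le t_1$,
\begin{equation}\label{eq:box}
N(x^n(t_1))\le e^{-\gamma(t_1-t_0)}N(x^n(t_0))+K\eta^n[t_0,t_1].
\end{equation}
\end{proposition}

Near an upper face of the box, (R1) stops admissions and completions pull the
coordinate down. Near a lower face, the coordinate is short by about
$v_c\rho\ge2I\rho$, which is more than the combined excess of the rest of its
pool. So (R2) applies, and by \eqref{eq:weights} the net inflow pushes the
coordinate up. Queue lengths do not enter either case.

\begin{theorem}[Cold-start convergence and throughput]\label{thm:main}
Let Assumptions~\ref{ass:par} and~\ref{ass:init} hold, and run Quota Tracking
with any optimal solution of \eqref{eq:lp}.
\begin{enumerate}
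\item Every fluid limit satisfies $(q(t),x(t))\to\mathcal X^*$ as
$t\to\infty$, almost surely and exponentially fast.
\item There is a constant $C$, depending only on the model parameters, $f^*$,
and $L$, such that for all $n$ and all $T>0$,
\begin{equation}\label{eq:rate}
\big|R_{\pi^*}^n(T)-R^*\big|\le C\big(T^{-1}+\delta_n+n^{-1/2}\big).
\end{equation}
In particular,
\begin{equation}\label{eq:limit}
\liminf_{T\to\infty}\ \liminf_{n\to\infty}\
\frac1{nT}\,\E\Big[\sum_ir_iC_i^n(T)\Big]=R^*.
\end{equation}
\end{enumerate}
\end{theorem}

The convergence in Part~1 and the identity \eqref{eq:limit} together are
Theorem~2 of \citet{lin2026review}. The rates come out of the proof with no
further work. Letting $T\to\infty$ first in \eqref{eq:rate} and in
Lemma~\ref{lem:upper} gives the other order of limits.

\begin{corollary}[Long-run optimality gap]\label{cor:longrun}
Under the hypotheses of Theorem~\ref{thm:main}, for every $n$,
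\[
R^*-C(\delta_n+n^{-1/2})\le\liminf_{T\to\infty}R_{\pi^*}^n(T)
\le\sup_{\pi\text{ admissible}}\ \limsup_{T\to\infty}R_\pi^n(T)\le R^*.
\]
\end{corollary}

\begin{remark}[Full pools]
The condition on the pool in (R2) matters. Take two classes that differ only in
having $r_1>r_2$, with $\lambda_1>\mu_{g,1}n_g$ and ample maintainers. The plan
has $b_{g,1}=n_g$, $b_{g,2}=0$, and $q_{g,1}^*>0$. If a fluid limit starts with
$x_{g,2}(0)>0$, nonpreemption gives
$x_{g,2}(t)\ge x_{g,2}(0)e^{-\mu_{g,2}t}>0$. Class~1 then stays below its
target forever, while its queue tends to a positive limit. The complementarity
lemma in the original supplement asserts that, after a finite time, a
coordinate below target has an empty queue, so it needs a correction in this
case. Our proof does not use that property and covers such initial states.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}

The guarantee for Quota Tracking follows from one inequality for the finite
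system. Routing quotas make the entry rates affine in the occupancies, up to
small noise, and two admission rules then make a box around the target
contract. Since Lemma~\ref{lem:rules} does not depend on the catch-up
admissions or on the pooled scheduling rule, the results remain true if the
former are dropped and the latter is replaced by any admissible rule. Whether
largest-deficit scheduling improves on the bound \eqref{eq:rate} is a finer
question that this argument does not address.

\appendix
\section{Complete Proofs}

Sections~\ref{app:weights}--\ref{app:main} make up the proof of
Theorem~\ref{thm:main}. Section~\ref{app:upper} is needed only for
Corollary~\ref{cor:longrun}.

\subsection{Proof of Lemma~\ref{lem:weights}}
\label{app:weights}

By \eqref{eq:targets} and the definition of $\phi_i$, we have $F_c(b)=0$ at the
nodes $r$, $h_d$, and $h_s$. In the sum of $F_c(b)$ over the four nodes of
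class $i$, internal transfers cancel, leaving arrivals minus approvals. Hence
$F_{g,i}(b)=\lambda_i-f_i^{D,*}-f_i^{S,*}=\theta_{g,i}q_{g,i}^*\ge0$.

Since $m_i,p_i,a_i>0$, a task routed by $P$ from any node is approved within
three services with positive probability. All row sums of $P^3$ are therefore
below one. So the row vector $y=\mathbf 1\sum_{k\ge0}P^k$ is finite, with
$y_c\ge1$ and $y-yP=\mathbf 1$. Put $\kappa=2I\max_c\mu_c$ and
$v_c=\kappa y_c/\mu_c\ge2I$. The left side of \eqref{eq:weights} equals
$\kappa$, and we take $\gamma=\kappa/\max_cv_c$. \qed

\subsection{Proof of Lemma~\ref{lem:rules}}

An event involves at most one completion and at most $L$ admissions. While it
is processed, each $X_c$ and each pool total thus stays within $L$ of its
previous value. This gives the bound on jumps.

Under either hypothesis, $|X_c-nb_c|>2n\delta_n+1$ before and throughout the
event, so the policy is in stabilization mode throughout. In (R1), $X_c$ stays
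above its reservation, and nothing is admitted at $c$. In (R2), $X_c$ stays
below its reservation, and the pool total stays below
$n\sum_{e\in\mathcal P}b_e-1<\lfloor nn_{\mathcal P}\rfloor$. An entering task
finds an open slot and a free server, so it triggers a refill at $c$. \qed

\subsection{Proof of Proposition~\ref{prop:box}}

Fix a path with finitely many events in bounded intervals; almost every path
has this property. Write $x=x^n$ and $\eta=\eta^n[t_0,t_1]\ge\epsilon_n>0$, and
define
\[
\rho(t)=e^{-\gamma(t-t_0)}N(x(t_0))+K\eta .
\]
By \eqref{eq:weights}, $\gamma\le\mu_c$ for every $c$. Thus $K\ge5$, and
\begin{equation}\label{eq:rho}
\rho-3\eta>\eta,\qquad -\dot\rho=\gamma\rho-5\bar\mu\eta .
\end{equation}
Consider the gaps between $x$ and the faces of the box,
\[
G_c^+=b_c+\rho-x_c,\qquad G_c^-=x_c-b_c+v_c\rho .
\]
Each is right-continuous, is at least $5\eta$ at $t_0$, and has jumps of size
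at most $\eta$. It suffices to show that all gaps stay positive on $[t_0,t_1]$.

Suppose not. Let $\tau$ be the first time at which some gap $G$ is nonpositive,
and let $\sigma=\sup\{t\in[t_0,\tau]:G(t)\ge3\eta\}$. The bound on jumps gives
$G(\sigma)\ge2\eta$, so $\sigma<\tau$. On $(\sigma,\tau)$ we have $G<3\eta$,
and all gaps are positive. Since $x$ is piecewise constant, the occupancy just
before any event in $(\sigma,\tau]$ equals $x(t)$ for some $t\in(\sigma,\tau)$.
We show that
\begin{equation}\label{eq:gap}
G(\tau)-G(\sigma)\ge-\eta,
\end{equation}
which contradicts $G(\tau)\le0$.

\emph{Upper face: $G=G_c^+$.} On $(\sigma,\tau)$ we have
$x_c-b_c>\rho-3\eta>\eta$. By (R1), nothing is admitted at $c$ during
$(\sigma,\tau]$. By \eqref{eq:balance} and the definition of $\eta$,
\[
G(\tau)-G(\sigma)\ge\int_\sigma^\tau(\dot\rho+\mu_cx_c)\,dt-\eta .
\]
The integrand is nonnegative, because
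$\mu_cx_c\ge\mu_c(\rho-3\eta)\ge\gamma\rho-3\bar\mu\eta\ge-\dot\rho$.

\emph{Lower face: $G=G_c^-$.} On $(\sigma,\tau)$ we have
$b_c-x_c>v_c\rho-3\eta>\eta$. The pool $\mathcal P$ of $c$ has at most $2I-1$
other coordinates, each with $x_e-b_e<\rho$. Since $v_c\ge2I$,
\[
\sum_{e\in\mathcal P}(b_e-x_e)>v_c\rho-3\eta-(2I-1)\rho\ge\rho-3\eta>\eta .
\]
By (R2), $c$ has at least as many admissions as entries during
$(\sigma,\tau]$. By \eqref{eq:balance} and the definition of $\eta$,
\[
G(\tau)-G(\sigma)\ge\int_\sigma^\tau\big(v_c\dot\rho+F_c(x)\big)\,dt-\eta .
\]
This integrand is also nonnegative. Indeed, $F_c(b)\ge0$ and $b_e-x_e<v_e\rho$
for all $e$, so \eqref{eq:weights} and \eqref{eq:rho} give
\begin{align*}
F_c(x)&=F_c(b)+\mu_c(b_c-x_c)-\sum_e\mu_e(b_e-x_e)P_{ec}\\
&\ge\mu_c(v_c\rho-3\eta)-\rho\sum_e\mu_ev_eP_{ec}
\ \ge\ \gamma v_c\rho-3\bar\mu\eta\ \ge\ -v_c\dot\rho .
\end{align*}
This proves \eqref{eq:gap} in both cases. \qed

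\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

Here $C$ denotes constants that depend only on the model parameters, $f^*$,
and $L$.

\emph{Step 1 (noise).} If a counting process $Y$ has intensity $\Lambda$ with
$\E\int_0^t\Lambda<\infty$ for all $t$, then $M=(Y-\int_0^\cdot\Lambda)/n$ is a
square-integrable martingale. Doob's $L^2$ inequality gives
\begin{equation}\label{eq:doob}
\E\Big[\big(\osc_{[t_0,t_1]}M\big)^2\Big]
\le\frac{16}{n^2}\,\E\int_{t_0}^{t_1}\Lambda(t)\,dt .
\end{equation}
External arrivals, completions, and completions with a given random outcome
all have intensity at most $Cn$. Every $\xi_c^S$, and every $\xi_c^A$ at the
nodes $g$ and $h_s$, is a sum of at most four of the corresponding martingales.
For $c=(r,i)$ or $(h_d,i)$, \eqref{eq:quota} shows that $\xi_c^A$ is within
$1/n$ of $P_{(g,i),c}\,\xi_{g,i}^S$. Therefore
\begin{equation}\label{eq:noise}
\E\,\eta^n[t_0,t_1]\le C\Big(\delta_n+\sqrt{(1+t_1-t_0)/n}\Big).
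\end{equation}

\emph{Step 2 (throughput).} Let $\nu(t)=\E N(x^n(t))$. The pool capacities give
$\nu\le C$. For $t\ge1$, \eqref{eq:box} and \eqref{eq:noise} on $[t-1,t]$ give
$\nu(t)\le e^{-\gamma}\nu(t-1)+C(\delta_n+n^{-1/2})$. Iterating,
\[
\nu(t)\le C\big(e^{-\gamma t}+\delta_n+n^{-1/2}\big)\qquad(t\ge0).
\]
Since $\psi$ is linear and $\psi(b)=R^*$, we have $|\psi(x)-R^*|\le CN(x)$.
Averaging over $[0,T]$ in \eqref{eq:reward} proves \eqref{eq:rate}, and hence
\eqref{eq:limit}.

\emph{Step 3 (fluid limits).} Fix $t$. By \eqref{eq:box},
\[
N(x^n(t))-e^{-\gamma t}N(x^n(0))\le K\eta^n[0,t].
\]
Put $w_c^n=q_c^n+x_c^n$ and $\xi_c^B=B_c/n-\int_0^\cdot\theta_cq_c^n$. Adding
the two balances in \eqref{eq:balance} removes the admissions:
\[
w_c^n(t)-w_c^n(0)-\int_0^t\big(F_c(x^n)-\theta_cq_c^n\big)\,du
=\xi_c^A(t)-\xi_c^S(t)-\xi_c^B(t).
\]
The right sides of both displays tend to zero in probability. This follows
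from \eqref{eq:noise} and, for $\xi_c^B$, from \eqref{eq:doob} with
$\E Q_c(u)\le n(W+u\sum_i\lambda_i)$. The left sides are functionals of
$(q^n,x^n)$ that are continuous at continuous paths. By the continuous mapping
theorem, any fluid limit, with $w_c=q_c+x_c$, almost surely satisfies
\[
N(x(t))\le e^{-\gamma t}N(x(0)),\qquad
w_c(t)=w_c(0)+\int_0^t\big(F_c(x)-\theta_cq_c\big)\,du
\]
for all rational $t$, and so for all $t$ by continuity.

The first relation gives $x(t)-b=O(e^{-\gamma t})$. By the second and
$F_c(b)=\theta_cq_c^*$, the function $z_c=w_c-q_c^*-b_c$ solves
\[
\dot z_c+\theta_cz_c=F_c(x)-F_c(b)+\theta_c(x_c-b_c)=O(e^{-\gamma t}).
\]
Since $\theta_c>0$, variation of constants shows that $z_c\to0$ exponentially
fast. So does $q_c-q_c^*=z_c-(x_c-b_c)$. This proves Part~1. \qed

\subsection{Proof of Lemma~\ref{lem:upper}}
\label{app:upper}

Let $\bar x_c=T^{-1}\E\int_0^Tx_c^n\,dt$, and set
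$f_i^D=\mu_{h,i}m_i\bar x_{h_d,i}$ and $f_i^S=\mu_{h,i}a_i\bar x_{h_s,i}$. By
\eqref{eq:reward}, $R_\pi^n(T)=\sum_ir_i(f_i^D+f_i^S)$. Departures from a set
of nodes cannot exceed its initial population plus its entries. Apply this to
class $i$ with the sets $\{h_s\}$, $\{r,h_d\}$, and all four nodes, and take
expectations:
\begin{gather*}
\mu_{h,i}\bar x_{h_s,i}\le p_i\mu_{r,i}\bar x_{r,i}+W/T,\qquad
\mu_{r,i}\bar x_{r,i}+\mu_{h,i}\bar x_{h_d,i}\le\mu_{g,i}\bar x_{g,i}+W/T,\\
f_i^D+f_i^S\le\lambda_i+W/T .
\end{gather*}
By \eqref{eq:targets}, $b_c(f)=\bar x_c$ at the approval nodes. The first two
inequalities then give $b_c(f)\le\bar x_c+O(1/T)$ at $r$ and at $g$, uniformly
in $\pi$ and $n$. Since $\bar x$ respects the pool capacities, $f$ violates
each constraint of \eqref{eq:lp} by at most $O(1/T)$. The constraints are
linear with positive right sides, so $f/(1+C_0/T)$ is feasible for a suitable
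constant $C_0$. Its value $R_\pi^n(T)/(1+C_0/T)$ is therefore at most $R^*$.
\qed

\end{document}
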